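\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{condition}{Condition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\allowdisplaybreaks

\title{Sharp dependence of variance on covariate design\\ in nonparametric link regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constants and for every H\"older smoothness $\beta>0$, the smallest variance that an estimator with a given bias can have in nonparametric link regression with $n$ nodes and $d$-dimensional covariates. At bias $h^\beta$, the variance caused by random covariates is of order $h^{2\beta}(nh^d)^{-1-2\beta/d}$, which improves the bound $h^{2\beta}(nh^d)^{-1}$ of Okuno and Yano. The optimal variance rates of fixed and random designs differ if and only if $nh^d/n^{2\beta/d}$ is unbounded, and this requires $\beta<d/2$.
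\end{abstract}

\section{Introduction}

Link prediction \citep{taskar} and similarity learning \citep{kulis} both infer an outcome attached to a pair of nodes from the covariates of the two nodes. Link regression is the problem of estimating the conditional mean of such an outcome. Its data consist of $n(n-1)/2$ outcomes but only $n$ covariates, so the randomness of the covariates may outweigh the noise in the outcomes. \citet{OY} identified this effect for a kernel smoother with bandwidth $h$ and smoothness $\beta\le1$. They bounded its squared bias by $h^{2\beta}$ and its variance by $(nh^d)^{-2}$, up to constants, with an additional variance term $h^{2\beta}(nh^d)^{-1}$ when the design is random. These are upper bounds for one estimator. They leave open how much of the additional term is unavoidable.

This paper answers that question. We construct a linear estimator that keeps the first two bounds for every $\beta>0$ and reduces the additional term by the factor $(nh^d)^{-2\beta/d}$. We prove that no estimator with the same order of bias, linear or not, can improve either variance term. The two designs thus have the same optimal variance rate at every bandwidth when $\beta\ge d/2$, a case that includes the experiments of \citet{OY}. When $\beta<d/2$, a gap remains for all estimators, but it opens at a larger bandwidth than for the kernel smoother. Table~\ref{tab} summarizes the comparison. For $\beta\le1$ we also find the leading constant below the threshold, and a necessary and sufficient condition for the ratio of the two optimal variances to tend to one.

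In ordinary nonparametric regression, the design affects the variance of standard smoothers only through constants \citep{fan}. Lower bounds on variance under a bias constraint were developed by \citet{low} and \citet{DS}, and we use their method for the variance due to noise. The variance due to the design is related to randomized integration, where the optimal mean squared error is of order $n^{-1-2\beta/d}$ \citep{bakhvalov,haber,leluc}. A lower bound on mean squared error does not help here, because the permitted squared bias is much larger than the variance in question. Our main tool is an inequality of Cram\'er--Rao type for the variance of the conditional mean given the design (Lemma~\ref{lem:void}).

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & \citet{OY} & This paper\\
\midrule
Smoothness & $0<\beta\le1$ & $\beta>0$\\
Variance due to noise & $(nh^d)^{-2}$ & $(nh^d)^{-2}$\\
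Variance due to random design & $h^{2\beta}(nh^d)^{-1}$ & $h^{2\beta}(nh^d)^{-1-2\beta/d}$\\
Type of variance bound & upper & upper and lower\\
Design term dominates & $s>2\beta$ & $\beta<d/2$ and $s>2\beta d/(d-2\beta)$\\
\bottomrule
\end{tabular}
\caption{Orders of variance at bias of order $h^\beta$. In the last row, $h=n^{-1/(s+d)}$.}
\label{tab}
\end{table}

\subsection{Notations}

The covariate space $\cX\subset\R^d$ is compact. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $\vol$ for Lebesgue measure. Given $\beta>0$, let $\ell=\lceil\beta\rceil-1$, let $\Pi_\ell$ be the space of polynomials on $\R^d$ of total degree at most $\ell$, and let $M=\dim\Pi_\ell$. A parallelepiped is the image of $[0,1)^d$ under an invertible affine map. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d$, the query, and the sets and parameters in the conditions below. We write $A\asymp B$ if $cB\le A\le CB$.

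\section{Nonparametric link regression}

Let $X=(X_1,\dots,X_n)\in\cX^n$ be the node covariates, with $n\ge2$. Given $X$, the outcomes $Y_{ij}=Y_{ji}$, $i<j$, are independent with means $f(X_i,X_j)$, where $f$ is symmetric. The target is $f(x,x')$ at a given query $(x,x')$. Our estimator interpolates the outcomes at the finest scale that the nodes allow, and then integrates the result against a kernel. It uses two disjoint parallelepipeds $D,D'\subset\cX$ whose closures contain $x$ and $x'$, respectively.

Fix disjoint cubes $E_1,\dots,E_M\subset[0,1)^d$ of positive volume and a constant $\Lambda$ with the following property. For all $y_1\in E_1,\dots,y_M\in E_M$, interpolation at $y_1,\dots,y_M$ is uniquely solvable in $\Pi_\ell$, and the absolute values of the Lagrange polynomials sum to at most $\Lambda$ on $[0,1)^d$. Small cubes around a unisolvent set in $(0,1)^d$ have this property, by continuity of matrix inversion. For $\ell=0$ we take $E_1=[0,1)^d$.

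A \emph{cell} of size $2^{-j}$, $j\ge0$, is the image in $D$ or $D'$ of a half-open dyadic subcube of $[0,1)^d$ of side $2^{-j}$. Each cell is thereby an affine copy of $[0,1)^d$, and the copies of $E_1,\dots,E_M$ in it are called its \emph{anchors}. A cell is \emph{occupied} if each of its anchors contains a node.

Let $\delta$ be the power of $1/2$ with $n^{-1/d}\le\delta<2n^{-1/d}$. For $z\in D\cup D'$, let $G(z)$ be the smallest occupied cell of size at least $\delta$ that contains $z$. Consider selecting one node from each anchor of $G(z)$, uniformly and independently. Define $a_i(z)$ as the average, over all selections, of the value at $z$ of the Lagrange polynomial of node $i$, counted as zero when $i$ is not selected. If $G(z)$ does not exist, put $a_i(z)=0$ for all $i$. For $\beta\le1$, the weights $a_i(z)$ simply average over the nodes in $G(z)$.

For $0<h\le1$, put $W=x+h(D-x)\subset D$ and $W'=x'+h(D'-x')\subset D'$. Let $k\in\Pi_\ell$ be the polynomial such that $\int_WkP=P(x)$ for all $P\in\Pi_\ell$, and define $k'$ in the same way from $W'$ and $x'$. With $K(z,z')=k(z)k'(z')$, the estimator is
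\begin{equation}\label{eq:est}
\hat f_{n,h}=\sum_{i\ne j}w_{ij}Y_{ij},\qquad
w_{ij}=\int_{W\times W'}K(z,z')a_i(z)a_j(z')\dd z\dd z'.
\end{equation}
The weight $w_{ij}$ vanishes unless $X_i\in D$ and $X_j\in D'$. Hence no diagonal outcome is needed, and each link is used at most once. The estimator is the same for both designs and does not involve the design density.

\subsection{Theoretical result}

Let $\cH(\beta,L)$ be the set of functions $\varphi:\cX\to[-L,L]$ such that, for every $z\in\cX$, some $P_z\in\Pi_\ell$ satisfies
\[
|\varphi(u)-P_z(u)|\le L\|u-z\|^\beta\qquad(u\in\cX).
\]
Let $\cF(\beta,L)$ be the set of symmetric Borel functions $f$ on $\cX^2$ with $f(\cdot,v)\in\cH(\beta,L)$ for all $v$. We use the following conditions.

\begin{condition}\label{c:f}
We have $f\in\cF(\beta,L)$ with $\beta,L>0$, and $\Var[Y_{ij}\mid X]\le\tau$.
\end{condition}

\begin{condition}\label{c:q}
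There are disjoint parallelepipeds $D,D'\subset\cX$ whose closures contain $x$ and $x'$, respectively.
\end{condition}

\begin{condition}\label{c:d}
The design is of one of two types.
\begin{itemize}
\item[(a)] Fixed design: $X$ is deterministic, $\min_{i\ne j}\|X_i-X_j\|\ge c_Xn^{-1/d}$, and every point of $\cX$ is within distance $C_Xn^{-1/d}$ of a node.
\item[(b)] Random design: the $X_i$ are i.i.d.\ with a density $m$ such that $0<\underline m\le m\le\overline m<\infty$ on $\cX$.
\end{itemize}
\end{condition}

\begin{condition}\label{c:y}
Given $X$, the outcomes are either normal with variance $\sigma^2>0$, or Bernoulli. In the Bernoulli case, $L\ge1$ and $\cF(\beta,L)$ is restricted to functions with values in $[0,1]$.
\end{condition}

For $\beta\le1$, $\cF(\beta,L)$ is exactly the class of \citet{OY}. Condition~\ref{c:q} holds for all interior queries, and for all queries if $\cX$ satisfies an interior cone condition. It allows $x=x'$, since two disjoint parallelepipeds can share a vertex. In Condition~\ref{c:d}\,(a) we require the nodes to cover $\cX$, where \citet{OY} bound the distance from each node to its nearest neighbour. Some covering is needed to have nodes near the query at all. Condition~\ref{c:y} is not needed for Theorem~\ref{thm:upper}.

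For an estimator $\hat f$ of $f(x,x')$ with finite mean, we use the decomposition of \citet{OY}:
\[
\rho_1=\sup_f\big|\E_f[\hat f]-f(x,x')\big|^2,\qquad
\rho_2=\sup_f\E\big[\Var_f[\hat f\mid X]\big],\qquad
\rho_3=\sup_f\Var\big[\E_f[\hat f\mid X]\big].
\]
All suprema are over $\cF(\beta,L)$. The worst-case variance lies between $\max\{\rho_2,\rho_3\}$ and $\rho_2+\rho_3$, and $\rho_3=0$ in a fixed design. The first theorem is proved in Supplement~\ref{s:upper}.

\begin{theorem}\label{thm:upper}
Under Conditions~\ref{c:f}--\ref{c:d}, there is a constant $C$ such that, for all $n^{-1/d}\le h\le1$, the estimator \eqref{eq:est} satisfies
\[
\rho_1\le Ch^{2\beta},\qquad \rho_2\le C(nh^d)^{-2},\qquad \rho_3\le Ch^{2\beta}(nh^d)^{-1-2\beta/d}.
\]
\end{theorem}

A change of estimator is necessary for this gain: Proposition~\ref{prop:nw} shows that the kernel smoother has $\rho_3\ge ch^{2\beta}(nh^d)^{-1}$. The next theorem, proved in Supplement~\ref{s:lower}, shows that no further gain is possible.

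\begin{theorem}\label{thm:lower}
Under Conditions~\ref{c:f}--\ref{c:y}, there is $c>0$ such that the following holds for all $n^{-1/d}\le h\le1$ and every estimator with $\rho_1\le ch^{2\beta}$, even one that uses the distribution of the design.
\begin{itemize}
\item[(i)] In both designs, $\rho_2\ge c(nh^d)^{-2}$.
\item[(ii)] In the random design, $\rho_3\ge ch^{2\beta}(nh^d)^{-1-2\beta/d}$.
\end{itemize}
Part (ii) remains true for arbitrarily dependent covariates, provided that $n^{-1}\sum_i\Pr(X_i\in A)\le\overline m\vol(A)$ for all Borel sets $A$.
\end{theorem}

By the last statement, stratified sampling, Latin hypercube sampling and uniformly shifted grids cannot improve on the rate of i.i.d.\ covariates.

Let $V_n(b)$ be the infimum of $\sup_f\Var_f[\hat f]$ over all estimators with $\rho_1\le b^2$. The two theorems determine its order.

\begin{theorem}\label{thm:frontier}
Under Conditions~\ref{c:f}--\ref{c:y}, there are $c_0,C_0>0$ such that, uniformly for $C_0n^{-\beta/d}\le b\le c_0$,
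\[
V_n(b)\asymp
\begin{cases}
(nb^{d/\beta})^{-2}&\text{in the fixed design},\\[2pt]
(nb^{d/\beta})^{-2}+n^{-2\beta/d}(nb^{d/\beta})^{-1}&\text{in the random design}.
\end{cases}
\]
In both designs and for every $\beta>0$, the minimax mean squared error is of order $n^{-2\beta/(\beta+d)}$, and \eqref{eq:est} attains this order with $h=n^{-1/(\beta+d)}$.
\end{theorem}

For $b=h^\beta$ with $h=n^{-1/(s+d)}$ and $s>0$, this reads
\[
V_n(b)\asymp
\begin{cases}
n^{-\frac{2s}{s+d}}&\text{in the fixed design},\\[2pt]
n^{-\frac{\min\{2s,\ 2\beta+s+2\beta s/d\}}{s+d}}&\text{in the random design}.
\end{cases}
\]
The rates differ if and only if $s(d-2\beta)>2\beta d$.

Below this threshold, even the leading constants agree. To compare constants, the two designs must place equally many nodes near the query. We say that a fixed design \emph{follows $m$} if the following holds for $y\in\{x,x'\}$: whenever $G_n$ are half-open axis-parallel cubes with $\sup_{z\in G_n}\|z-y\|\to0$ and $n\vol(G_n)\to\infty$, the number of nodes in $G_n$ is $(1+o(1))\,n\,m(y)\vol(G_n)$. For instance, the regular grid on $[0,1]^d$ follows $m\equiv1$ at interior queries. Put
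\[
\gamma=2d/\beta,\qquad \omega=\vol\{(u,v)\in\R^{2d}:\|u\|^\beta+\|v\|^\beta\le1\},
\]
\[
V_n^*(b)=\frac{2(\gamma+1)}{\omega(\gamma+2)}\Big(\frac{\gamma}{\gamma+2}\Big)^{\gamma}\,\frac{\sigma^2(L/b)^\gamma}{n^2m(x)m(x')}.
\]

\begin{theorem}\label{thm:exact}
Assume Conditions~\ref{c:f}--\ref{c:y} with $\beta\le1$ and normal outcomes. Let $x\ne x'$ be interior points of $\cX$ at which $m$ is continuous and positive. Let $b=b_n\to0$ with $nb^{d/\beta}\to\infty$.
\begin{itemize}
\item[(i)] In a fixed design that follows $m$, we have $V_n(b)/V_n^*(b)\to1$.
\item[(ii)] In the random design, $V_n(b)/V_n^*(b)\to1$ if and only if $nb^{d/\beta}=o(n^{2\beta/d})$.
\end{itemize}
\end{theorem}

Theorems~\ref{thm:frontier} and~\ref{thm:exact} are proved in Supplements~\ref{s:frontier} and~\ref{s:exact}. The condition in (ii) always holds when $\beta\ge d/2$.

Models with latent node effects, such as that of \citet{GNP}, behave differently, because the node effects contribute a variance of order $(nh^d)^{-1}$. Supplement~\ref{s:comp} discusses this and the sources of the ideas used here.

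\section{Conclusion}

We have found the optimal order of both variance terms in nonparametric link regression, for every smoothness and all bandwidths $n^{-1/d}\le h\le1$. A random design worsens the optimal variance rate only if $\beta<d/2$ and the smoothing window holds many more than $n^{2\beta/d}$ nodes. The leading constant remains open at and above this threshold, and outside the setting of Theorem~\ref{thm:exact}.

\clearpage
\appendix
\noindent{\Large\textbf{Supplementary material}}

\medskip
\noindent Supplement~\ref{s:comp} relates the results to earlier work, and Supplement~\ref{s:proofs} proves them.

\section{Comparison to \citet{OY} and related work}\label{s:comp}

\begin{enumerate}
\item \textbf{Probabilistic model.} The model and the terms $\rho_1,\rho_2,\rho_3$ are those of \citet{OY}, who also obtained the minimax rate for $\beta\le1$. \citet{GNP} and \citet{ding} allow latent node effects and prove variance bounds of order $(nh^d)^{-1}$ for kernel averages. \citet{BLL} study local linear dyadic quantile regression, including the case without node effects. Their limit theorem has variance of order $(nh^d)^{-2}$ in that case, for bandwidths of at most the order that balances bias and variance. The design term is negligible at such bandwidths.

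\item \textbf{Estimator.} Interpolating before smoothing is the idea of \citet{GM}. Polynomial reproduction on regions adapted to a random sample is used for approximation and integration by \citet{KS} and \citet{KNS}. \citet{leluc} attain the optimal Monte Carlo rate from i.i.d.\ points for $\beta\le1$ with nearest neighbour control variates. Our bound on $\rho_3$ is that rate, rescaled to a window containing $nh^d$ nodes. We obtain it together with the optimal $\rho_2$ and without knowing $m$.

\item \textbf{Lower bounds.} Lemma~\ref{lem:path} is a conditional form of the path inequality in Lemma~2.3 of \citet{DS}. Lemma~\ref{lem:void}\,(b) combines the unobserved local perturbations of \citet{bakhvalov} with integration by parts against a smooth prior, as in the van Trees inequality \citep{GL}. The new step is a correction of the prior score that isolates the variance over the design. In Theorem~\ref{thm:exact}, pairing the kernel with a hardest one-dimensional subfamily follows \citet{DL} and \citet{low}.
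\end{enumerate}

We now show that the bound of \citet{OY} on $\rho_3$ is sharp for their estimator. That estimator is the weighted mean of the $Y_{ij}$, $i\ne j$, with weights $K_h(x-X_i)K_h(x'-X_j)+\lambda_n$. Here $K_h=h^{-d}K_1(\cdot/h)$, the kernel $K_1$ is a bounded, symmetric, compactly supported density, and $0<\lambda_n\le h^d$.

\begin{proposition}\label{prop:nw}
Let $\beta\le1$, let the $X_i$ be i.i.d.\ uniform on $\cX$, and let $x\ne x'$ be interior points. If $h\to0$ and $nh^d\to\infty$, this kernel smoother satisfies $\liminf nh^{d-2\beta}\rho_3>0$.
\end{proposition}

\begin{proof}
Let $\zeta$ be smooth, odd and compactly supported, with $\zeta(u)=u_1$ on the support of $K_1$. Put $\varphi(u)=\epsilon h^\beta\zeta((u-x)/h)$. For a small constant $\epsilon>0$, the function $f(u,v)=\varphi(u)+\varphi(v)$ lies in $\cF(\beta,L)$. Let $S,U,T,T'$ be the sample means of $K_h(x-X_i)\varphi(X_i)$, $\varphi(X_i)$, $K_h(x-X_i)$ and $K_h(x'-X_i)$. For small $h$, the supports around $x$ and $x'$ are disjoint, so the conditional mean of the smoother is
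\[
\Gamma=\frac{ST'+2\lambda_n(1-1/n)U}{TT'+\lambda_n(1-1/n)}.
\]
Let $c_n=(nh^d)^{1/2}h^{-\beta}$. By symmetry, $\E S=\E U=0$. We have $\Var[c_nU]=O(h^{2d})$, and $T,T'$ tend in probability to the constant density $m$. The summands of $c_nS$ are $O((nh^d)^{-1/2})$, so $c_nS$ converges in law to $N(0,\epsilon^2m\int K_1^2\zeta^2)$. Thus $c_n\Gamma$ has a nondegenerate normal limit. The claim follows because variance is lower semicontinuous under convergence in law.
\end{proof}

\section{Proofs of main results}\label{s:proofs}

For later use, we allow $\delta$ to be any power of $1/2$ in $[n^{-1/d},1]$. For $z\in D\cup D'$, we use the following symbols.
\begin{itemize}
\item $T_z\varphi=\sum_ia_i(z)\varphi(X_i)$, and $T_z^{-i}$ is the same operator built without node $i$, with the same $\delta$.
\item $p_i(z)$ is the fraction of selections in $G(z)$ that contain node $i$. It is zero if $G(z)$ does not exist.
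\item $R(z)$ is the size of the smallest cell of size at least $\delta$ that contains $z$ and has at least two nodes in each anchor. If there is no such cell, $R(z)=1$.
\end{itemize}
The size of $G(z)$ is at most $R(z)$. By construction,
\begin{equation}\label{eq:basic}
|a_i(z)|\le\Lambda p_i(z),\quad \sum_i|a_i(z)|\le\Lambda,\quad \sum_ip_i(z)\le M,\quad
p_i(z)>0\ \Rightarrow\ \|X_i-z\|\le CR(z).
\end{equation}

\subsection{Supporting lemmas}

Lemmas~\ref{lem:R}--\ref{lem:overlap} serve the upper bounds, and Lemmas~\ref{lem:taylor}--\ref{lem:void} serve the lower bounds.

\begin{lemma}\label{lem:R}
In both designs, for each $q>0$ there is $C_q$ such that $\E[R(z)^q]\le C_q\delta^q$ for all $z\in D\cup D'$.
\end{lemma}

\begin{proof}
In the fixed design, there is $C_1$ such that every anchor of a cell of size at least $C_1n^{-1/d}$ contains two disjoint closed balls of radius $C_Xn^{-1/d}$, and hence two nodes. Since also $R(z)\le1$, we get $R(z)\le\max\{\delta,2C_1n^{-1/d}\}\le C\delta$.

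In the random design, the number $B$ of nodes in an anchor of a cell of size $r$ is binomial with success probability $p\ge cr^d$. Thus $\Pr(B\le1)\le2\E[2^{-B}]\le2e^{-np/2}$. Since $n\delta^d\ge1$, a union bound over the anchors gives $\Pr(R(z)>2^j\delta)\le2M\exp(-c2^{jd})$ for all $j\ge0$. Therefore
\[
\E[R(z)^q]\le\delta^q+2M\sum_{j\ge0}(2^{j+1}\delta)^q\exp(-c2^{jd})\le C_q\delta^q.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:delete}
For every configuration of nodes, every $\varphi\in\cH(\beta,L)$ and every $i$,
\[
|T_z\varphi-\varphi(z)|\le CR(z)^\beta,\qquad |T_z\varphi-T_z^{-i}\varphi|\le Cp_i(z)R(z)^\beta.
\]
\end{lemma}

\begin{proof}
Take a cell of size $r$ containing $z$, and one node from each of its anchors. Interpolation reproduces $P_z$, and $P_z(z)=\varphi(z)$. Since $|\varphi-P_z|\le Cr^\beta$ on the cell, the value at $z$ of the interpolant of $\varphi$ is within $C\Lambda r^\beta$ of $\varphi(z)$. Averaging proves the first bound when $G(z)$ exists. Otherwise $R(z)=1$ and the error is at most $L$.

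A cell with two nodes in each anchor stays occupied when one node is deleted. The same argument therefore gives $|T_z^{-i}\varphi-\varphi(z)|\le CR(z)^\beta$, where $R(z)$ refers to the full sample. This proves the second bound when $p_i(z)=1$.

If $p_i(z)=0$, deleting node $i$ changes neither $G(z)$ nor the nodes in its anchors, so $T_z=T_z^{-i}$. If $0<p_i(z)<1$, then $G(z)$ stays occupied and
\[
T_z\varphi=p_i(z)A+(1-p_i(z))T_z^{-i}\varphi,
\]
where $A$ is the average interpolated value over the selections that contain $i$. Both $A$ and $T_z^{-i}\varphi$ are within $CR(z)^\beta$ of $\varphi(z)$, which gives the bound.
\end{proof}

\begin{lemma}\label{lem:overlap}
For every configuration of nodes, every Borel set $A\subset D\cup D'$ and every $q\ge0$,
\[
\sum_i\Big(\int_Ap_i(z)R(z)^q\dd z\Big)^2\le C\int_AR(z)^{2q+d}\dd z.
\]
\end{lemma}

\begin{proof}
The left side equals $\int_A\int_AR(z)^qR(y)^q\sum_ip_i(z)p_i(y)\dd y\dd z$. By symmetry, it is at most twice the integral over $\{R(y)\le R(z)\}$. On that set, \eqref{eq:basic} shows that the sum is at most $M$ and vanishes unless $\|y-z\|\le CR(z)$. Integrating over $y$ proves the claim.
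\end{proof}

\begin{lemma}\label{lem:taylor}
Let $0<t\le1$ and $\varphi\in C^{\ell+1}(\R^d)$, with $|\partial^\alpha\varphi|\le t^{\beta-|\alpha|}$ for all $|\alpha|\le\ell+1$. Then the restriction of $\varphi$ to $\cX$ lies in $\cH(\beta,C)$.
\end{lemma}

\begin{proof}
Let $P_z$ be the Taylor polynomial of degree $\ell$ at $z$, and let $r=\|u-z\|$. If $r\le t$, then $|\varphi(u)-P_z(u)|\le Ct^{\beta-\ell-1}r^{\ell+1}\le Cr^\beta$. If $r>t$, then $|\varphi(u)|+|P_z(u)|\le C\sum_{j\le\ell}t^{\beta-j}r^j\le Cr^\beta$.
\end{proof}

In the next two lemmas, Condition~\ref{c:y} holds, the law of $X$ is arbitrary, and $\hat f$ is an estimator with $\rho_1<\infty$. Call $f$ \emph{admissible} if $f\in\cF(\beta,L)$ and, in the Bernoulli case, $1/4\le f\le3/4$. The admissible functions form a convex set. Let $J=\sigma^{-2}$ in the normal case and $J=16/3$ in the Bernoulli case, and put
\[
\|g\|_n^2=J\,\E\sum_{i<j}g(X_i,X_j)^2,\qquad
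v_2(f)=\E\big[\Var_f[\hat f\mid X]\big],\qquad v_3(f)=\Var\big[\E_f[\hat f\mid X]\big].
\]

\begin{lemma}\label{lem:path}
Let $g$ be bounded and symmetric. If $f$ and $f+tg$ are admissible and $v_2(f)<\infty$, then
\begin{equation}\label{eq:step}
\big|\E_{f+tg}[\hat f]-\E_f[\hat f]\big|^2\le v_2(f)\,\big\{t^2\|g\|_n^2+o(t^2)\big\}\qquad(t\to0),
\end{equation}
where the remainder does not depend on $f$. If $\rho_2<\infty$, then for all admissible $f_1$ and $f_2$,
\begin{equation}\label{eq:path}
\big|\E_{f_1}[\hat f]-\E_{f_2}[\hat f]\big|\le\rho_2^{1/2}\,\|f_1-f_2\|_n.
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi^2(X)$ be the chi-squared divergence of the conditional law of the outcomes under $f+tg$ from that under $f$. Write $g_{ij}=g(X_i,X_j)$ and $f_{ij}=f(X_i,X_j)$. Then $1+\chi^2(X)$ is the product over $i<j$ of $\exp(t^2g_{ij}^2/\sigma^2)$ in the normal case, and of $1+t^2g_{ij}^2/\{f_{ij}(1-f_{ij})\}$ in the Bernoulli case. In both cases $\chi^2(X)\le\exp(Jt^2\sum_{i<j}g_{ij}^2)-1$.

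By the Cauchy--Schwarz inequality, the two conditional means of $\hat f$ differ by at most $\{\Var_f[\hat f\mid X]\,\chi^2(X)\}^{1/2}$. Take expectations and apply the inequality again. Since $\sum_{i<j}g_{ij}^2$ is bounded for fixed $n$, this gives \eqref{eq:step}. For \eqref{eq:path}, divide the segment from $f_2$ to $f_1$ into equal steps, apply \eqref{eq:step} to each, and let the step length tend to zero.
\end{proof}

\begin{lemma}\label{lem:void}
Let $\Psi_1,\dots,\Psi_N$ be bounded symmetric Borel functions and let $\lambda>0$. Suppose that
\[
f_{\theta,\xi}=f_0+\sum_{\nu=1}^N(\theta+\xi_\nu)\Psi_\nu
\]
is admissible for all $|\theta|\le1$ and $\xi\in[-\lambda,\lambda]^N$. Let the $\xi_\nu$ be i.i.d., independent of $X$, with density $\lambda^{-1}\cos^2\{\pi t/(2\lambda)\}$ on $[-\lambda,\lambda]$. Put
\[
\mu(\theta)=\E_\xi\E_{f_{\theta,\xi}}[\hat f],\qquad \bar v_j(\theta)=\E_\xi[v_j(f_{\theta,\xi})]\quad(j=2,3).
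\]
Then $\mu$ is continuously differentiable on $[-1,1]$, and the following hold for $|\theta|<1$.
\begin{itemize}
\item[(a)] If $\bar v_2(\theta)<\infty$, then $\mu'(\theta)^2\le J_2\,\bar v_2(\theta)$, where $J_2=\|\sum_\nu\Psi_\nu\|_n^2$.
\item[(b)] Suppose that for each $\nu$ the event $\{\Psi_\nu(X_i,X_j)=0\text{ for all }i<j\}$ has probability at least $1/2$. Then $\mu'(\theta)^2\le J_3\,\bar v_3(\theta)$, where $J_3=\pi^2N/\lambda^2$.
\end{itemize}
\end{lemma}

\begin{proof}
For $y=\theta\mathbf 1+\xi$, let $\Gamma(X,y)$ be the integral of $\hat f$ against the conditional law of the outcomes under $f_{\theta,\xi}$, set to zero where this integral does not converge absolutely. It is jointly measurable, and it depends on $y$ only through the values $f_{\theta,\xi}(X_i,X_j)$, $i<j$.

Its mean $\bar\Gamma(y)=\E_X[\Gamma(X,y)]$ is bounded by $L+\rho_1^{1/2}$. Extend $\bar\Gamma$ by zero to all other $y\in\R^N$. The density $w$ of $\xi$ is a compactly supported $C^1$ function on $\R^N$, and $\mu(\theta)=\int\bar\Gamma(y)w(y-\theta\mathbf 1)\dd y$. Hence $\mu$ is $C^1$ and
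\begin{equation}\label{eq:score}
\mu'(\theta)=\E\Big[\bar\Gamma(\theta\mathbf 1+\xi)\sum_\nu S_\nu\Big],\qquad
S_\nu=\frac\pi\lambda\tan\frac{\pi\xi_\nu}{2\lambda}.
\end{equation}
The $S_\nu$ are independent, with mean zero and variance $\pi^2/\lambda^2$.

For (a), apply \eqref{eq:step} with $f=f_{\theta,\xi}$ and $g=\sum_\nu\Psi_\nu$. Average over $\xi$ using Jensen's inequality, divide by $t^2$, and let $t\to0$.

For (b), we may assume $\bar v_3(\theta)<\infty$. Then $\Gamma=\Gamma(X,\theta\mathbf 1+\xi)$ is square integrable, and it may replace $\bar\Gamma$ in \eqref{eq:score}. Let $e_\nu=e_\nu(X)$ be the indicator of the event in (b), and let $q_\nu=\E[e_\nu]$. When $e_\nu=1$, $\Gamma$ does not depend on $\xi_\nu$. Integrating over $\xi_\nu$ first gives $\E[\Gamma e_\nu S_\nu]=0$. Consequently
\[
\mu'(\theta)=\E[\Gamma Z],\qquad Z=\sum_\nu S_\nu\Big(1-\frac{e_\nu}{q_\nu}\Big).
\]
Since $X$ and $\xi$ are independent, $\E[Z\mid\xi]=0$. We may therefore subtract $\bar\Gamma=\E[\Gamma\mid\xi]$, which yields
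\[
\mu'(\theta)^2=\big(\E[(\Gamma-\bar\Gamma)Z]\big)^2\le\bar v_3(\theta)\,\E[Z^2].
\]
Given $X$, the terms of $Z$ are independent and centred. Thus $\E[Z^2]=\pi^2\lambda^{-2}\sum_\nu(q_\nu^{-1}-1)\le J_3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{s:upper}

If $k_1$ is the polynomial $k$ for $h=1$, a change of variables gives $k(z)=h^{-d}k_1(x+(z-x)/h)$. Hence $|k|\le Ch^{-d}$ on $W$, and likewise for $k'$. It follows that
\begin{equation}\label{eq:K}
W\subset D,\quad W'\subset D',\quad \vol(W)+\vol(W')\le Ch^d,\quad |K|\le Ch^{-2d}\ \text{ on }W\times W'.
\end{equation}
The bounds \eqref{eq:bias}--\eqref{eq:r3} below use only \eqref{eq:K} and hold for every allowed $\delta$. Since $w_{ii}=0$, the conditional mean of the estimator is
\[
\Gamma=\int_{W\times W'}K(z,z')\,(T_z\otimes T_{z'})f\dd z\dd z',\qquad
(T_z\otimes T_{z'})f=\sum_{i,j}a_i(z)a_j(z')f(X_i,X_j).
\]

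\subsubsection*{Step 1: Bounding $\rho_1$}

We have
\[
(T_z\otimes T_{z'})f-f(z,z')=\sum_ja_j(z')\{T_zf(\cdot,X_j)-f(z,X_j)\}+\{T_{z'}f(z,\cdot)-f(z,z')\}.
\]
Lemma~\ref{lem:delete} is deterministic, so it applies to each section $f(\cdot,X_j)$. With \eqref{eq:basic}, it bounds the display in absolute value by $C\{R(z)^\beta+R(z')^\beta\}$. Lemma~\ref{lem:R} then gives
\begin{equation}\label{eq:bias}
\Big|\E[\Gamma]-\int_{W\times W'}Kf\Big|\le C\delta^\beta.
\end{equation}
For $\varphi\in\cH(\beta,L)$ we have $|\int_Wk\varphi-\varphi(x)|=|\int_Wk(\varphi-P_x)|\le Ch^\beta$. Applying this in each argument gives $|\int_{W\times W'}Kf-f(x,x')|\le Ch^\beta$. As $\delta<2n^{-1/d}\le2h$, we obtain $\rho_1\le Ch^{2\beta}$.

\subsubsection*{Step 2: Bounding $\rho_2$}

For Borel sets $A\subset W$ and $A'\subset W'$, which may depend on $X$, \eqref{eq:basic} and Lemma~\ref{lem:overlap} with $q=0$ give
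\begin{align}
\sum_{i,j}\Big(\int_{A\times A'}K(z,z')a_i(z)a_j(z')\dd z\dd z'\Big)^2
&\le Ch^{-4d}\sum_i\Big(\int_Ap_i\Big)^2\sum_j\Big(\int_{A'}p_j\Big)^2\nonumber\\
&\le Ch^{-4d}\int_{A\times A'}R(z)^dR(z')^d\dd z\dd z'.\label{eq:w}
\end{align}
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:R}, $\E[R(z)^dR(z')^d]\le C\delta^{2d}$. Each link is used at most once, so
\[
\rho_2\le\tau\,\E\sum_{i,j}w_{ij}^2\le C(\delta/h)^{2d}.
\]
For $\delta<2n^{-1/d}$, this is at most $C(nh^d)^{-2}$.

\subsubsection*{Step 3: Bounding $\rho_3$}

Only the random design needs an argument. We use the Efron--Stein inequality in the following form \citep[Theorem~3.1]{BLM}: if $\Gamma$ is a square integrable function of independent $X_1,\dots,X_n$, and each $\Gamma^{-i}$ is a square integrable function of the variables other than $X_i$, then $\Var[\Gamma]\le\sum_i\E[(\Gamma-\Gamma^{-i})^2]$.

Let $\Gamma^{-i}$ be $\Gamma$ computed without node $i$. We have
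\[
T_z\otimes T_{z'}-T_z^{-i}\otimes T_{z'}^{-i}=(T_z-T_z^{-i})\otimes T_{z'}+T_z^{-i}\otimes(T_{z'}-T_{z'}^{-i}).
\]
The absolute values of the weights of $T_{z'}$ sum to at most $\Lambda$, and the same is true of $T_z^{-i}$. Applying Lemma~\ref{lem:delete} to the sections of $f$ and integrating against $K$ gives
\[
|\Gamma-\Gamma^{-i}|\le Ch^{-d}\int_{W\cup W'}p_i(z)R(z)^\beta\dd z.
\]
Lemmas~\ref{lem:overlap} and~\ref{lem:R} now yield
\begin{equation}\label{eq:r3}
\rho_3\le Ch^{-2d}\int_{W\cup W'}\E[R(z)^{2\beta+d}]\dd z\le C\delta^{2\beta+d}h^{-d}.
\end{equation}
For $\delta<2n^{-1/d}$, this is at most $Cn^{-2\beta/d}(nh^d)^{-1}=Ch^{2\beta}(nh^d)^{-1-2\beta/d}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{s:lower}

We split a bump of width $h$ into pieces so narrow that each is missed by the random nodes with probability at least $1/2$, and then apply Lemma~\ref{lem:void}.

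\subsubsection*{Step 1: Splitting a bump}

Let $r=\ell+3$ and $\eta=r^{-1}(2n\max\{\overline m,1\})^{-1/d}$, with $\overline m=1$ in the fixed design. Then $\eta\asymp n^{-1/d}$ and $r\eta\le h$. Let $B_r$ be the $r$-fold convolution of the indicator of $[-1/2,1/2]$. For $\nu\in\mathbb Z^d$, put
\[
z_\nu=x+\eta\nu,\qquad \psi_\nu(u)=\prod_{j=1}^dB_r\big((u-z_\nu)_j/\eta\big).
\]
These B-splines are nonnegative, belong to $C^{\ell+1}$, and sum to one. The support of $\psi_\nu$ is the cube of side $r\eta$ centred at $z_\nu$. The identity $B_r'(t)=B_{r-1}(t+1/2)-B_{r-1}(t-1/2)$ and summation by parts give
\begin{equation}\label{eq:spline}
\Big|\partial^\alpha\sum_\nu y_\nu\psi_\nu\Big|\le\eta^{-|\alpha|}\sup_\nu|(\Delta^\alpha y)_\nu|\qquad(|\alpha|\le\ell+1),
\end{equation}
where $\Delta^\alpha$ is the finite difference of multi-order $\alpha$.

Let $g(u,v)$ be a bounded continuous function on $\R^{2d}$ that vanishes unless $\|u-x\|_\infty\le h$ and $\|v-x'\|_\infty\le h$. For a constant $\epsilon\in(0,1)$ and $\|\nu\|_\infty\le h/\eta$, define
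\begin{equation}\label{eq:Psi}
\Psi_\nu(u,v)=\epsilon\{\psi_\nu(u)g(z_\nu,v)+\psi_\nu(v)g(z_\nu,u)\},\qquad \lambda=(\eta/h)^\beta.
\end{equation}
Take $f_0=0$ in the normal case and $f_0=1/2$ in the Bernoulli case. Then
\begin{equation}\label{eq:F}
f_{\theta,\xi}(u,v)=f_0+\epsilon\{F(u,v)+F(v,u)\},\qquad F(u,v)=\sum_\nu(\theta+\xi_\nu)\psi_\nu(u)g(z_\nu,v).
\end{equation}

In the random design, and in the dependent designs of the theorem, the support of $\psi_\nu$ contains a node with probability at most $n\overline m(r\eta)^d\le1/2$. So the hypothesis of Lemma~\ref{lem:void}\,(b) holds. There are $N\le(3h/\eta)^d$ indices, and hence
\begin{equation}\label{eq:J3}
J_3\le C(h/\eta)^{d+2\beta}\le C(nh^d)^{1+2\beta/d}.
\end{equation}

Call a function \emph{local} if it vanishes unless one argument is within $2h$ of $x$ and the other is within $2h$ of $x'$, in the maximum norm. Each $\Psi_\nu$ is local. Under Condition~\ref{c:d}, the expected number of pairs of nodes so placed is at most $C(nh^d)^2$. In the fixed design this follows from separation and $nh^d\ge1$, and in the random design from independence. Therefore
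\begin{equation}\label{eq:local}
\|H\|_n\le Cnh^d\sup|H|\qquad\text{for every local }H.
\end{equation}

\subsubsection*{Step 2: Checking admissibility}

Let $\zeta:\R^d\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]^d$ and supported in $[-1,1]^d$. Choose
\[
g(u,v)=h^\beta\zeta((u-x)/h)\,\zeta((v-x')/h).
\]
Then $F(u,v)=\{\theta\varphi_1(u)+\varphi_2(u)\}\,\zeta((v-x')/h)$, where
\[
\varphi_1=\sum_\nu h^\beta\zeta(\eta\nu/h)\psi_\nu,\qquad
\varphi_2=\sum_\nu\xi_\nu h^\beta\zeta(\eta\nu/h)\psi_\nu.
\]
The differences of multi-order $\alpha$ of the coefficients of $\varphi_1$ are bounded by $Ch^\beta(\eta/h)^{|\alpha|}$. The coefficients of $\varphi_2$ are bounded by $\eta^\beta$. By \eqref{eq:spline},
\[
|\partial^\alpha\varphi_1|\le Ch^{\beta-|\alpha|},\qquad |\partial^\alpha\varphi_2|\le C\eta^{\beta-|\alpha|}\qquad(|\alpha|\le\ell+1).
\]
Lemma~\ref{lem:taylor} with $t=h$ and with $t=\eta$ gives $F(\cdot,v)\in\cH(\beta,C)$. Since $|\theta\varphi_1+\varphi_2|\le2h^\beta$, the same lemma gives $F(u,\cdot)\in\cH(\beta,C)$. Thus all $f_{\theta,\xi}$ are admissible for a sufficiently small constant $\epsilon$.

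\subsubsection*{Step 3: Bounding $\rho_2$ and $\rho_3$ from below}

If $\psi_\nu(x)\ne0$, then $\|z_\nu-x\|_\infty\le h/2$, so $g(z_\nu,x')=h^\beta$. Since $g\ge0$, it follows that $\sum_\nu\Psi_\nu(x,x')\ge\epsilon h^\beta$. Suppose that $\rho_1\le\epsilon^2h^{2\beta}/4$. As $\E[\xi_\nu]=0$,
\[
\mu(1)-\mu(-1)\ge2\epsilon h^\beta-2\rho_1^{1/2}\ge\epsilon h^\beta.
\]
Hence $\mu'(\theta)\ge\epsilon h^\beta/2$ for some $|\theta|<1$. By \eqref{eq:local}, $J_2\le Ch^{2\beta}(nh^d)^2$. Lemma~\ref{lem:void}\,(a) now gives $\rho_2\ge\bar v_2(\theta)\ge c(nh^d)^{-2}$. Lemma~\ref{lem:void}\,(b) and \eqref{eq:J3} give
\[
\rho_3\ge\bar v_3(\theta)\ge ch^{2\beta}(nh^d)^{-1-2\beta/d}.
\]
The last bound does not use \eqref{eq:local}, so it holds for the dependent designs as well. \qed

\subsection{Proof of Theorem~\ref{thm:frontier}}\label{s:frontier}

Let $C\ge1$ and $c\le1$ be the constants of Theorems~\ref{thm:upper} and~\ref{thm:lower}, and put $C_0=C^{1/2}$ and $c_0=c^{1/2}$. Apply the first theorem with $h=(b/C_0)^{1/\beta}$ and the second with $h=(b/c_0)^{1/\beta}$. Both bandwidths lie in $[n^{-1/d},1]$. Since $h^{2\beta}(nh^d)^{-1-2\beta/d}=n^{-2\beta/d}(nh^d)^{-1}$, the order of $V_n(b)$ follows.

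Now let $h=n^{-1/(\beta+d)}$, so that $h^{2\beta}=(nh^d)^{-2}$. Theorem~\ref{thm:upper} bounds the risk of \eqref{eq:est} by $3Ch^{2\beta}$. By Theorem~\ref{thm:lower}, every estimator with finite worst-case risk has $\max\{\rho_1,\rho_2\}\ge ch^{2\beta}$, and that risk is at least this maximum. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{s:exact}

Let $\phi(u,v)=(1-\|u\|^\beta-\|v\|^\beta)_+$. The set $\{\|u\|^\beta+\|v\|^\beta\le t\}$ has volume $\omega t^\gamma$. Therefore
\[
I_1:=\int\phi=\frac{\omega}{\gamma+1},\qquad I_2:=\int\phi^2=\frac{2\omega}{(\gamma+1)(\gamma+2)},
\]
\[
\frac1{I_1}\int(\|u\|^\beta+\|v\|^\beta)\,\phi=1-\frac{I_2}{I_1}=\frac\gamma{\gamma+2}.
\]
Define $h_*$ by $b=Lh_*^\beta\gamma/(\gamma+2)$. Then $h_*\to0$, $nh_*^d\asymp nb^{d/\beta}\to\infty$, and
\begin{equation}\label{eq:Vstar}
V_n^*(b)=\frac{\sigma^2I_2}{I_1^2\,(nh_*^d)^2\,m(x)m(x')},\qquad Lh_*^\beta-b=Lh_*^\beta\,\frac{I_2}{I_1}.
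\end{equation}
Throughout, $n$ is sufficiently large.

\subsubsection*{Step 1: The upper bound}

Consider the fixed design, or the random design with $nh_*^d=o(n^{2\beta/d})$. Fix $\kappa\in(0,1)$ and put $h=(1-\kappa)h_*$. Let $D,D'$ be small disjoint axis-parallel cubes centred at $x,x'$. Use the estimator \eqref{eq:est} with $W,W'$ the balls of radius $h$ about $x,x'$, and with
\[
K(z,z')=I_1^{-1}h^{-2d}\,\phi\big((z-x)/h,(z'-x')/h\big).
\]
Then \eqref{eq:K} holds. Choose $\delta$ so that $t_n=n\delta^d\to\infty$ and $t_n=o(nh^d)$. In the random design, let $t_n$ grow so slowly that also $t_n^{1+2\beta/d}\,nh^d=o(n^{2\beta/d})$.

By \eqref{eq:bias} and the H\"older condition, the absolute bias is at most
\[
Lh^\beta\frac{\gamma}{\gamma+2}+C\delta^\beta=(1-\kappa)^\beta b+o(b)\le b.
\]
In the fixed design $\rho_3=0$. In the random design, \eqref{eq:r3} gives $\rho_3=o((nh^d)^{-2})$. It remains to evaluate $\rho_2=\sigma^2\E\sum w_{ij}^2$.

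Let $n_G$ be the number of nodes in a cell $G$. Call a cell of size $\delta$ that meets $W$ \emph{full} if $n_G\ge(1-\kappa)n\,m(x)\vol(G)$. Use the same definition with $m(x')$ for cells that meet $W'$. In the fixed design all these cells are eventually full, since otherwise a sequence of them would contradict the assumption that the design follows $m$. In the random design, continuity of $m$ and the binomial Chernoff bound show that each fails to be full with probability at most $e^{-c_\kappa t_n}$, for some $c_\kappa>0$.

Let $A\subset W$ and $A'\subset W'$ be the sets of points in cells that are not full. Write $w=w^{(1)}+w^{(2)}+w^{(3)}$, where the three parts are the integrals in \eqref{eq:est} over $(W\setminus A)\times(W'\setminus A')$, over $A\times W'$, and over $(W\setminus A)\times A'$.

For $z$ in a full cell $G$, the weight $a_i(z)$ is $1/n_G$ if $X_i\in G$ and zero otherwise. Summing over full cells $G\subset D$ and $G'\subset D'$, the Cauchy--Schwarz inequality gives
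\[
\sum_{i,j}\big(w^{(1)}_{ij}\big)^2=\sum_{G,G'}\frac{\big(\int_{G\times G'}K\big)^2}{n_Gn_{G'}}
\le\frac{\int K^2}{(1-\kappa)^2n^2m(x)m(x')}=\frac{V_n^*(b)}{\sigma^2(1-\kappa)^{2+2d}}.
\]
For the other two parts, \eqref{eq:w}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:R} give
\[
\E\sum_{i,j}\big\{\big(w^{(2)}_{ij}\big)^2+\big(w^{(3)}_{ij}\big)^2\big\}
\le C(\delta/h)^{2d}e^{-c_\kappa t_n/2}=C(nh^d)^{-2}t_n^2e^{-c_\kappa t_n/2}=o(V_n^*(b)).
\]
By Minkowski's inequality, $\limsup V_n(b)/V_n^*(b)\le(1-\kappa)^{-2-2d}$. Letting $\kappa\to0$ shows that this upper limit is at most one.

\subsubsection*{Step 2: The lower bound in both designs}

From now on $h=h_*$. Put
\[
g(u,v)=Lh^\beta\phi\big((u-x)/h,(v-x')/h\big),\qquad f^*(u,v)=g(u,v)+g(v,u).
\]
Since $\beta\le1$, the function $g$ is $\beta$-H\"older with constant $L$ in each argument. Once $2h<\|x-x'\|$, for each $v$ at least one of $g(\cdot,v)$ and $g(v,\cdot)$ vanishes identically. Hence $\pm f^*\in\cF(\beta,L)$ and $f^*(x,x')=Lh^\beta$. Moreover,
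\begin{equation}\label{eq:norm}
\|f^*\|_n^2=\sigma^{-2}\,\E\sum_{i\ne j}g(X_i,X_j)^2=(1+o(1))\,\sigma^{-2}L^2h^{2\beta}(nh^d)^2m(x)m(x')I_2.
\end{equation}
In the random design, this follows by a change of variables. In the fixed design, cover the two windows by disjoint cubes of side $\kappa h$, count their nodes, and let $\kappa\to0$ after $n\to\infty$, using the uniform continuity of $\phi$. By \eqref{eq:Vstar} and \eqref{eq:norm},
\begin{equation}\label{eq:ratio}
(Lh^\beta-b)^2/\|f^*\|_n^2=(1+o(1))V_n^*(b).
\end{equation}
Take any estimator with $\rho_1\le b^2$ and finite worst-case variance $V$. The bias constraint gives
\begin{equation}\label{eq:gap}
2(Lh^\beta-b)\le\E_{f^*}[\hat f]-\E_{-f^*}[\hat f].
\end{equation}
By \eqref{eq:path}, the right side is at most $2V^{1/2}\|f^*\|_n$. So $\liminf V_n(b)/V_n^*(b)\ge1$. Together with Step~1, this proves (i) and the sufficiency in (ii).

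\subsubsection*{Step 3: Necessity in the random design}

Suppose that $nh^d/n^{2\beta/d}$ is bounded away from zero along a subsequence, and restrict to that subsequence. We replace the middle part of the segment from $-f^*$ to $f^*$ by a family on which both parts of Lemma~\ref{lem:void} apply.

Use \eqref{eq:Psi} and \eqref{eq:F} with the present $g$. The H\"older property of $g$ and the bound $|\xi_\nu g|\le L\eta^\beta$ give
\begin{equation}\label{eq:close}
|F-\theta g|\le C\eta^\beta.
\end{equation}
Consequently $|F(u,v)-F(\tilde u,v)|\le C\|u-\tilde u\|^\beta$ when $\|u-\tilde u\|\ge\eta$. Adjacent spline coefficients of $F(\cdot,v)$ differ by at most $3L\eta^\beta$, so \eqref{eq:spline} bounds its gradient by $C\eta^{\beta-1}$. This gives the same inequality when $\|u-\tilde u\|<\eta$. Also $|F|\le2L$, and $F(u,\cdot)$ is $\beta$-H\"older with constant $2L$. Hence all $f_{\theta,\xi}$ are admissible for a small constant $\epsilon\in(0,1)$.

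The difference $f_{\theta,\xi}-\epsilon\theta f^*$ is local, and $\eta/h\to0$. By \eqref{eq:local}, \eqref{eq:norm} and \eqref{eq:close},
\begin{equation}\label{eq:near}
\sup_{\theta,\xi}\|f_{\theta,\xi}-\epsilon\theta f^*\|_n\le C\eta^\beta nh^d=o(\|f^*\|_n).
\end{equation}
In particular $J_2=\|f_{1,0}\|_n^2=(\epsilon^2+o(1))\|f^*\|_n^2$. With \eqref{eq:J3}, we obtain
\[
J_2/J_3\ge ch^{2\beta}(nh^d)^{1-2\beta/d}=c\,nh^d/n^{2\beta/d}\ge c_1
\]
for some $c_1>0$.

Take an estimator as in Step~2. By the law of total variance, $\bar v_2(\theta)+\bar v_3(\theta)\le V$. The two parts of Lemma~\ref{lem:void} therefore give $\mu'(\theta)^2(J_2^{-1}+J_3^{-1})\le V$, and hence
\[
\mu(1)-\mu(-1)\le2\Big(\frac{VJ_2}{1+c_1}\Big)^{1/2}=2V^{1/2}\|f^*\|_n\Big\{\frac{\epsilon}{\sqrt{1+c_1}}+o(1)\Big\}.
\]
By \eqref{eq:path} and \eqref{eq:near}, each of $\E_{f^*}[\hat f]-\mu(1)$ and $\mu(-1)-\E_{-f^*}[\hat f]$ is at most $V^{1/2}\|f^*\|_n\{1-\epsilon+o(1)\}$. Adding the three bounds and using \eqref{eq:gap}, we get
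\[
Lh^\beta-b\le V^{1/2}\|f^*\|_n\Big\{1-\epsilon+\frac{\epsilon}{\sqrt{1+c_1}}+o(1)\Big\}.
\]
The $o(1)$ terms do not depend on the estimator, and the expression in braces tends to a limit smaller than one. By \eqref{eq:ratio}, $\liminf V_n(b)/V_n^*(b)>1$ along the subsequence. This proves the necessity in (ii). \qed

\end{document}
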